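\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\epsilon}
\newcommand{\sw}{\mathsf w}
\newcommand{\sq}{\mathsf q}
\newcommand{\one}{\mathbf 1}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\dd}{\,{\rm d}}
\begin{document}

\title{Eigenvalue Spacings in the Spectral Tail of\\
Scale Free Networks with a Finite Mean Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hubs of a scale free network give its adjacency spectrum a power law
tail. We study the local eigenvalue statistics in this tail for the static
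model of Goh, Kahng and Kim, with $N$ nodes, independent edges, any fixed
mean degree and degree exponent $\lambda$. Positive eigenvalues of order
$N^\theta$ are considered. If $2<\lambda<5/2$ and $0<\theta\le1/4$, we prove
that the energy averaged statistics are those of the Gaussian orthogonal
ensemble (GOE). If $\lambda>5/2$, we prove Poisson statistics for
$1/(2\lambda)<\theta<1/(2\lambda-1)$ and equal spacings for
$1/(2\lambda-1)<\theta<1/(2\lambda-2)$. In particular, among the eigenvalues
of order $N^{1/5}$ of a single large network, the spacing distribution is
that of the GOE for $2<\lambda<5/2$ and is exponential for $5/2<\lambda<3$.
\end{abstract}

\section{Introduction}

Many natural and social networks have degrees distributed according to a
power law $k^{-\lambda}$, often with $2<\lambda<3$ \cite{BA}. The static
model of Goh, Kahng and Kim \cite{GKK} is a simple random graph with this
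property and with a finite mean degree $p$. The spectral density of such
networks has a tail proportional to $|\mu|^{1-2\lambda}$ \cite{DGMS,RAKK}.
Nagao and Rodgers \cite{NR} computed the density of the static model at
finite $p$ in the effective medium approximation. They ended by pointing to
what the density cannot decide: the local properties of the spectrum, such
as the eigenvalue spacings, and their relation to localisation.

Numerically, the spacings of scale free networks agree with the GOE
\cite{BS}. Proofs of GOE statistics are available when the mean degree
diverges, for Erd\H os--R\'enyi graphs \cite{HLY,BCHHK} and for some
inhomogeneous graphs \cite{AC}. At bounded degree they are available for
random regular graphs \cite{OAI}.

The tail is usually described in different terms. A hub of degree $k$ and its
neighbours form a star with eigenvalues $\pm\sqrt k$, and stars produce the
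power law among the large eigenvalues \cite{CLV}. In sparse
Erd\H os--R\'enyi graphs they lead to Poisson statistics at the spectral edge
\cite{ADK,HM}. For power law degrees with a finite variance, Buc-d'Alch\'e and
Knowles \cite{BK} proved that tail eigenvectors concentrate around resonant
hubs, and that the extreme ones occupy a single star. The exponent
$\lambda=5/2$ is known to matter for the largest eigenvalue and its
eigenvector \cite{CLV,GDOM,PC}. These works do not determine the spacings
inside the tail, and they give no GOE statistics for a scale free network
with a finite mean degree.

In this paper we prove that, for $2<\lambda<5/2$, the tail has GOE statistics
at every scale $\mu\asymp N^\theta$ with $0<\theta\le1/4$, after an average
over $\mu$. This covers the ranks from order $N^{(3-\lambda)/2}$ to
$N^{1-\delta}$ for any $\delta>0$, and $p$ may be arbitrarily small. The
threshold $5/2$ cannot be raised. For $\lambda>5/2$ we prove Poisson
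statistics when $1/(2\lambda)<\theta<1/(2\lambda-1)$, and equal spacings when
$1/(2\lambda-1)<\theta<1/(2\lambda-2)$. At $\theta=1/5$, for example, the
spectrum is of GOE type for $2<\lambda<5/2$, Poissonian for $5/2<\lambda<3$
and equally spaced for $3<\lambda<7/2$.

The threshold has a simple explanation. The star eigenvalues near $\mu$ have
spacing $\Delta\asymp\mu^{2\lambda-1}/N$, and two of the corresponding hubs
are adjacent with probability $s\asymp\mu^4/N$. These hubs form a sparse
version of the Rosenzweig--Porter model \cite{RP}. The golden rule gives each
star a width $s/\Delta\asymp\mu^{5-2\lambda}$, which is to be compared with
the strength $1$ of an edge. (A related heuristic analysis for
Erd\H os--R\'enyi graphs is in \cite{TAR}.) To justify this picture we must
control the rest of the network on the scale $\Delta$. It contains hubs much
larger than $\mu^2$, and the norm of its mean adjacency matrix can greatly
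exceed $\mu$.

The plan is the following. In \S2 the model is defined and the results are
stated. In \S3 we describe the star structure. In \S4 we prove GOE statistics
for weak sparse perturbations of a matrix with a regular spectrum, and in \S5
we apply this to the network. The case $\lambda>5/2$ is treated in \S6 and
\S7. In \S8 we deduce the spacing distribution of a single sample.

\section{Model and Results}

Fix $p>0$ and $0<\alpha<1$, and put $\beta=1/\alpha$ and $\lambda=1+\beta$.
The node $j\in\{1,\dots,N\}$ has weight
\begin{equation}
w_j=pN\frac{j^{-\alpha}}{\sum_{l=1}^Nl^{-\alpha}}\sim p(1-\alpha)(N/j)^\alpha .
\end{equation}
We use the version of the model with independent edges, as in \cite{NR}. The
adjacency matrix $J$ is symmetric with zero diagonal, and its entries above
the diagonal are independent Bernoulli variables with
\begin{equation}
\Prob(J_{jl}=1)=1-e^{-x_{jl}},\qquad x_{jl}=\frac{w_jw_l}{pN}.
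\end{equation}
The mean degree tends to $p$. The variance of $J_{jl}$ is $\varsigma(x_{jl})$,
where $\varsigma(x)=e^{-x}(1-e^{-x})\le x$.

Let $\mu_1\le\dots\le\mu_N$ be the eigenvalues of $J$. We unfold them with the
tail formula of \cite{RAKK,NR}:
\begin{equation}
\rho(\mu)=\frac{2\beta\{p(1-\alpha)\}^\beta}{\mu^{2\beta+1}},\qquad
\Delta(\mu)=\frac1{N\rho(\mu)},\qquad
\Xi_\mu=\sum_a\delta_{(\mu_a-\mu)/\Delta(\mu)}.
\end{equation}
Point measures carry the vague topology. We write ${\rm Sine}_1$ for the bulk
limit of the GOE with unit intensity.

\begin{theorem}\label{goe}
Let $2<\lambda<5/2$ and $0<\theta\le1/4$. Let $\mu$ be independent of $J$, and
let $\mu/N^\theta$ have a fixed continuous density on $[1,2]$. Then $\Xi_\mu$
converges in distribution to ${\rm Sine}_1$.
\end{theorem}

\begin{theorem}\label{poi}
Let $\lambda>5/2$, and let $\mu\in[N^\theta,2N^\theta]$ be deterministic.

{\rm(i)} If $1/(2\lambda)<\theta<1/(2\lambda-1)$, then $\Xi_\mu$ converges in
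distribution to the Poisson process of unit intensity.

{\rm(ii)} If $1/(2\lambda-1)<\theta<1/(2\lambda-2)$, there are random
$t_N\in[0,1)$ such that $\Xi_\mu(f)-\sum_{k\in\mathbb Z}f(k+t_N)\to0$ in
probability for every continuous $f$ with compact support.
\end{theorem}

\begin{corollary}\label{spa}
In these three ranges of $(\lambda,\theta)$, the empirical distribution of the
spacings $(\mu_{a+1}-\mu_a)/\Delta(\mu_a)$, taken over
$\mu_a\in[N^\theta,2N^\theta]$, converges weakly in probability. The limits
are respectively the GOE (Gaudin--Mehta) spacing law, the exponential law of
mean one, and the point mass at one.
\end{corollary}

An event holds \emph{with overwhelming probability} (w.o.p.) if its
probability is $1-O(N^{-D})$ for every $D$. We write $\xi\prec b$ if
$|\xi|\le N^\delta b$ w.o.p.\ for every $\delta>0$. The norms $\|\cdot\|$,
$\|\cdot\|_2$ and $\|\cdot\|_1$ of a matrix are the operator, Hilbert--Schmidt
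and trace norms, and matrix error terms refer to the first. Vectors carry the
Euclidean norm. A superscript $(j)$ means that row and column $j$ are deleted.
We use four standard tools.

\emph{Bernstein's inequality} \cite{TRO}. Let $Z_k$ be independent centred
matrices whose number, dimensions and norms are bounded by a power of $N$. If
$\|Z_k\|\prec b$, then, after a truncation,
\begin{equation}\label{bern}
\Big\|\sum Z_k\Big\|\prec\Big\|\sum\E Z_kZ_k^\top\Big\|^{1/2}
+\Big\|\sum\E Z_k^\top Z_k\Big\|^{1/2}+b .
\end{equation}
This includes sums of vectors and of scalars.

\emph{Convex concentration} \cite{TAL}. Let $y$ have independent entries in
$[-1,1]$ and let $Q\ge0$. Concentration of $\|Q^{1/2}y\|$ gives
\begin{equation}\label{tal}
y^\top Qy-\E y^\top Qy\prec(\|Q\|\,\E y^\top Qy)^{1/2}+\|Q\| .
\end{equation}
For any symmetric $Q$ the left side is therefore
$\prec\|Q\|\{1+(\E\|y\|^2)^{1/2}\}$.

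\emph{Decoupling.} The off-diagonal part of a matrix is four times the
average of its block between the two parts of a uniformly random bipartition
of the indices. By Jensen's inequality, it suffices to bound the moments of
the block between two fixed disjoint sets.

\emph{Ostrowski's theorem} \cite[Theorem 4.5.9]{HJ}. If $A$ is symmetric and
$B$ is invertible, the $k$-th eigenvalue of $B^\top AB$ is that of $A$
multiplied by a number between the extreme eigenvalues of $B^\top B$.

\section{Star Structure}

Let $0<\theta<\alpha/2=1/(2\lambda-2)$, which covers both theorems. Fix
$E\in[N^\theta,2N^\theta]$ and put
\begin{equation}
w=E^2,\qquad \Delta=\Delta(E),\qquad \eps=N^{-\kappa},\qquad w_*=\eps^{10}w .
\end{equation}
The constant $\kappa>0$ is chosen small in terms of $\lambda$ and $\theta$.
Thus the negative powers of $N$ which occur below with exponents independent
of $\kappa$ are smaller than any power of $\eps$ that we need. The definition
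of the weights gives
\begin{equation}\label{wsp}
w_j-w_{j+1}=(2+o(1))E\Delta\qquad\text{if }w_j=(1+o(1))w .
\end{equation}

We divide the nodes into the hubs $H=\{j:w_j>w_*\}$ and the light nodes
$L=H^c$. Then $|H|\le CNw_*^{-\beta}$. The nodes of weight above $t$ carry at
most a fraction $Ct^{1-\beta}$ of the total weight $pN$, and
$|\varsigma'(x)-1|\le C\min(x,1)$. Taking $t=w_*$ and $t=N^{(1-\alpha)/2}$, we
find
\begin{equation}\label{lin}
\sum_{l\in H}\frac{w_l}{pN}+\sum_{l\in L}\frac{w_l}{pN}
\Big|\varsigma'\Big(\frac{uw_l}{pN}\Big)-1\Big|\le\eps^5,\qquad0\le u\le w_1 .
\end{equation}

Let $X=J-\E J$, $\sw=\diag(w_j)$ and $U=X_{LH}\sw^{-1/2}$. For
$|\mu-E|\le\eps^2E$, define diagonal matrices $K$ and $b=K\sw^{1/2}/\mu$ by
\begin{equation}
K_j=\min(1,\mu/\sqrt{w_j}),\qquad b_j=\min(1,\sqrt{w_j}/\mu).
\end{equation}
Diagonal matrices are restricted to subsets without change of notation.

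\begin{lemma}\label{star}
W.o.p.\ each of $\|X_{LL}\|/E$, $\|KX_{HH}K\|/E$,
$\max_{l\in L}\|U^\top e_l\|$ and $\|U^\top U-1\|$ is at most $\eps^4$.
\end{lemma}

\begin{proof}
The variances in a row of $X_{LL}$ sum to at most $w_*$, so
$\|X_{LL}\|\prec\eps^5E$ by (\ref{bern}). The entries of $KX_{HH}K$ are bounded
by $1$ and have variance at most $CE^4/N$. Its norm is therefore
$\prec E^2w_*^{-\beta/2}+1$, which suffices because $\beta>1$. Next,
\[
\|U^\top e_l\|^2=\sum_{j\in H}X_{lj}^2/w_j\prec q:=w_*^{1-\beta}+w_*^{-1}.
\]
Finally, $U^\top U$ is the sum of the independent matrices
$U^\top e_le_l^\top U$. Its mean is diagonal and equals $1+O(\eps^5)$ by
(\ref{lin}). By (\ref{bern}) its fluctuation is $\prec\sqrt q$.
\end{proof}

Let $\hat U=U(U^\top U)^{-1/2}=U+O(\eps^4)$, an isometry. Lemma \ref{star}
gives
\begin{equation}\label{block}
\frac1\mu K(X-\mu)K=\cM+O(\eps^4),\qquad
\cM=\begin{pmatrix}-K^2&b\,\hat U^\top\\ \hat Ub&-1\end{pmatrix}
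\end{equation}
in the decomposition into $H$ and $L$. On the plane spanned by $e_j$ and
$\hat Ue_j$, for $j\in H$, the matrix $\cM$ acts as
\begin{equation}\label{plane}
\begin{pmatrix}-K_j^2&b_j\\b_j&-1\end{pmatrix},
\end{equation}
and on the orthogonal complement of these planes it is $-1$. One eigenvalue of
(\ref{plane}) lies in $[-2,-1]$. The other has the sign of $w_j-\mu^2$ and is
of order $\min(1,|w_j/\mu^2-1|)$.

The mean $\E J$ may have a large norm, but it is almost of low rank.

\begin{lemma}\label{rank}
$\E J=F+Z$ with symmetric $F$ and $Z$, where ${\rm rank}\,F\le C\log^2N$ and
$\|Z\|\le2$.
\end{lemma}

\begin{proof}
Group the nodes into $O(\log N)$ classes of the form $t/2<w_j\le t$. In such a
class, with $y_l=w_l/(pN)$,
\[
e^{-x_{jl}}=\sum_{m\ge0}(1-w_j/t)^m\,e^{-ty_l}\frac{(ty_l)^m}{m!}.
\]
Each term has rank one, and the terms with $m>\log_2N$ sum to at most $1/N$.
Hence $(1-e^{-x_{jl}})_{j,l}$ is within norm $1$ of a matrix of rank
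$O(\log^2N)$, which we symmetrise. Removing the diagonal costs at most $1$ in
norm.
\end{proof}

By (\ref{block}) and the law of inertia, the number of eigenvalues of $X$
above $\mu$ lies between the numbers of $j$ with
$w_j>(1\pm C\eps^4)\mu^2$. Using this at $\mu=E\pm2$ together with Lemma
\ref{rank}, we obtain w.o.p.
\begin{equation}\label{count}
\#\{a:\mu_a>E\}=(1+o(1))N\int_E^\infty\rho(\mu)\dd\mu .
\end{equation}

\section{Weak Sparse Perturbations}

This section does not involve the network. The matrices are real symmetric of
size $n\to\infty$, and $\prec$ and w.o.p.\ refer to $n$. For a resolvent
$G(\zeta)$ with $\zeta=x+i\eta$, put $|G|=(G^*G)^{1/2}$. The spectral theorem
gives
\begin{equation}\label{abs}
|G(x+i\eta)|\le\sqrt2\int_\eta^\infty\im G(x+it)\,\frac{{\rm d}t}t .
\end{equation}
Given a spacing $d>0$, we call $V$ \emph{flat down to} $\eta_0$ if
\begin{equation}
d\,\im\Tr(V-\zeta)^{-1}=\phi(\zeta)+o(1),\qquad
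\phi(\zeta)=\int_{-nd/2}^{nd/2}\im\frac1{t-\zeta}\dd t,
\end{equation}
uniformly for $|x|\le nd/4$ and $\eta\ge\eta_0$. In this strip the gradient of
$\phi$ is $O(1/(nd))$. Moreover $\phi\asymp1$ for $\eta\le10nd$, and
$\phi\to\pi$ if $\eta=o(nd)$.

\begin{proposition}\label{rp}
Fix $0<c<1$. Let $W$ have independent, centred and uniformly bounded entries
on and above the diagonal. Let their variances be $s_{jk}=s(1+O(n^{-c}))$ for
$j\ne k$ and $s_{jj}=O(s)$. Suppose that $\Gamma=s/d$ satisfies
\[
n^c\le\Gamma\le n^{1-c}d .
\]
Let $V$ be deterministic and flat down to $n^{-c}\Gamma$, with
$\|V\|\le n^{1/c}$. Then the eigenvalue process of $(V+W)/d$ converges in
distribution to ${\rm Sine}_1$.
\end{proposition}

Local laws are known for sparse $W$ with diagonal $V$ \cite{LY}, and for
Wigner $W$ with arbitrary $V$ \cite{CEH}. We need sparse $W$ without any
assumption on the eigenvectors of $V$. Step 3 below adapts the moment method
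of \cite{HKR}, and Steps 5 and 6 follow the strategy of \cite{HLY}.

\begin{proof}
Note that $s\le C$, so $n^{-1}\le d\le Cn^{-c}$. Let $G=(V+W-\zeta)^{-1}$ and
fix constants $0<\delta\ll\sigma\ll c$.

\emph{Step 1: the local law.} We claim that w.o.p.
\begin{equation}\label{ll}
d\,\im\Tr G=\phi(\zeta)+o(1),\qquad\max_j|G_{jj}|\le C/\Gamma
\end{equation}
for $|x|\le nd/8$ and $\eta\ge n^\sigma d$. Deleting a row and column changes
the trace of a resolvent by $O(1/\eta)$, so it preserves the hypotheses. We
prove the claim simultaneously for all minors with a bounded number of deleted
indices. Estimates at fixed spectral parameters become uniform by a union
bound over a polynomially fine net.

For $\eta\ge nd$ the claim follows from $\|G\|\le1/\eta$ and
$\|W\|\prec\sqrt{ns}+1\le2n^{-c/2}nd$. Suppose that it holds for
$\eta\ge\eta_1$, where $\eta_1\le nd$. Steps 2 to 4 extend it to
$\max(n^{-\delta}\eta_1,n^\sigma d)\le\eta\le\eta_1$, and a bounded number of
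such extensions proves the claim.

Put $g_j=|G|_{jj}$. Since $\eta\im G$ increases and $\eta^{-1}\im G$ decreases
with $\eta$, the induction hypothesis and (\ref{abs}) give w.o.p.
\begin{equation}\label{apr}
\max_jg_j\le\frac{n^{2\delta}}\Gamma,\qquad\sum_jg_j\le\frac{n^{2\delta}}d,
\qquad\im\Tr G\ge\frac{n^{-2\delta}}d .
\end{equation}
We write $\lesssim$ for an inequality up to a factor $n^{C\delta}$ with an
absolute constant $C$. The complement of (\ref{apr}) contributes negligibly to
the expectations below, because all integrands are polynomially bounded.

\emph{Step 2: changing one entry.} Let $\Upsilon=e_je_k^\top+e_ke_j^\top$ if
$j\ne k$, and $\Upsilon=e_je_j^\top$ if $j=k$. Let $\partial_{jk}$ be the
derivative in this direction, and let $G_t$ be the resolvent of
$V+W+t\Upsilon$. Write $G=|G|^{1/2}\Omega|G|^{1/2}$ with $\Omega$ unitary.
Then
\[
G_t=|G|^{1/2}\big(\Omega^{-1}+t|G|^{1/2}\Upsilon|G|^{1/2}\big)^{-1}|G|^{1/2},
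\]
and $|G|^{1/2}\Upsilon|G|^{1/2}$ has trace norm at most $2\sqrt{g_jg_k}$. Thus
$G_t$ is analytic in the complex disc $|t|\le(g_jg_k)^{-1/2}/4$, whose radius
diverges. In that disc
\begin{equation}\label{disc}
|\langle u,G_tu'\rangle|\le2\,\big\||G|^{1/2}u\big\|\,\big\||G|^{1/2}u'\big\|,
\qquad\|G_t-G\|_1\le1/\eta .
\end{equation}

\emph{Step 3: the trace.} Fix a deterministic $\omega$ with
$\im\omega\ge n^{-2\delta}\Gamma$ and $|\omega-\zeta|\le n^{2\delta}\Gamma$.
Let $B=(V-\omega)^{-1}$, so that $\|B\|\lesssim1/\Gamma$. Using
$WG=1-(V-\zeta)G$, we write
\begin{align}
D&:=\sum_{j,k}W_{jk}(GB)_{kj}+s\Tr G\,\Tr GB\label{D1}\\
&\phantom{:}=\Tr B-\Tr G+(\zeta+s\Tr G-\omega)\Tr GB.\label{D2}
\end{align}
Put $g_j'=\||G|^{1/2}Be_j\|^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{sums}
\sum_j\sqrt{g_jg_j'}\le\|B\|\sum_jg_j\lesssim\frac1s,\qquad
s\|B\|\,\|G\|_2^2\lesssim\frac1\eta .
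\end{equation}
By (\ref{D2}), $\partial_{jk}D=-\Tr(\Upsilon GB'G)$, where
$B'=s\Tr GB-1+(\zeta+s\Tr G-\omega)B$ has norm $\lesssim1$. Also
$|D_t-D|\lesssim1/\eta$ throughout the disc of Step 2.

Insert (\ref{D1}) for one factor of $\E|D|^{2m}$. Taylor's formula gives
\begin{equation}\label{stein}
\E W_{jk}h=s_{jk}\E\,\partial_{jk}h
+O\Big(s\,\E\sup_{-C\le t\le C}|\partial_{jk}^2h(W+t\Upsilon)|\Big),
\end{equation}
and we apply this to $h=(GB)_{kj}D^{m-1}\bar D^m$. There are three kinds of
terms.

First, for $j\ne k$ we have
$\partial_{jk}(GB)_{kj}=-G_{kk}(GB)_{jj}-G_{kj}(GB)_{kj}$; for $j=k$ only the
first product occurs. By (\ref{sums}), the first product cancels the last term
of (\ref{D1}) up to an error $\lesssim n^{-c}/d$. The second contributes at
most $Cs\|G\|_2\|GB\|_2\lesssim1/\eta$. Both errors multiply $|D|^{2m-1}$.

Second, the derivatives of $D$ and $\bar D$ give $C_m|D|^{2m-2}$ times
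$s\|GB\|_2\|GB'G\|_2\lesssim\eta^{-2}$.

Third, we bound the remainder by Cauchy's estimate in the disc of Step 2,
continuing $\bar D$ as $\overline{D_{\bar t}}$. The result is
$C_m(|D|+n^{C\delta}/\eta)^{2m-1}$ times
\[
s\sum_{j,k}g_jg_k\sqrt{g_kg_j'}\le s\,\max_jg_j\,\sum_kg_k\,
\sum_j\sqrt{g_jg_j'}\lesssim\frac1{\Gamma d}\le\frac{n^{-c}}d .
\]

Hence $\E|D|^{2m}\le C_m\psi\,\E(|D|+\psi)^{2m-1}$ with
$\psi=n^{C\delta}(n^{-c}/d+1/\eta)$. As $m$ is arbitrary, $D\prec\psi$, and so
$D=o(1/d)$ w.o.p., uniformly in $\omega$. By (\ref{apr}) we may now choose
$\omega=\zeta+s\Tr G$, for which $D=\Tr B-\Tr G$. Flatness of $V$ and
$|\omega-\zeta|=o(nd)$ give the first half of (\ref{ll}).

\emph{Step 4: the diagonal entries.} Let $Q=\im G^{(j)}$, where $G^{(j)}$ is
the resolvent of the minor. Let $y$ and $u$ be the $j$-th columns of $W$ and
$V$ without their diagonal entries. Schur's formula gives
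\[
|G_{jj}|^{-1}\ge(y+u)^\top Q(y+u),
\]
and $y$ is independent of $Q$. By Step 3, $s\Tr Q\asymp\Gamma$. By (\ref{apr})
for the minor, $A=\max_kQ_{kk}\lesssim1/\Gamma$. Thus
$r=s/\eta+A\le2n^{-\sigma}\Gamma$. Inequality (\ref{bern}) yields
\[
u^\top Qy\prec(r\,u^\top Qu)^{1/2},\qquad
\sum_kQ_{kk}(y_k^2-s_{jk})\prec\sqrt{r\Gamma}.
\]
After decoupling, two applications of (\ref{bern}) give
\[
\sum_{k\ne l}y_kQ_{kl}y_l\prec s\|Q\|_2+\sqrt s\max_k\|Qe_k\|+A
\le C\sqrt{r\Gamma},
\]
since $\|Q\|_2^2\le\Tr Q/\eta$ and $\|Qe_k\|^2\le A/\eta$. The first of these
three bounds shows that the negative part of $u^\top Qu+2u^\top Qy$ is
$\prec r$, whatever $u$ is. Therefore $|G_{jj}|^{-1}\ge(1-o(1))s\Tr Q$. This
completes the proof of (\ref{ll}).

\emph{Step 5: adding a Gaussian component.} Let $\mathcal G$ be an independent
GOE matrix with variances $1+\delta_{jk}$, and set
\[
H_t=V+\sqrt{1-t}\,W+\sqrt{ts}\,\mathcal G,\qquad
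0\le t\le\tau:=n^{2\sigma}d^2/s\le n^{-c}.
\]
Truncating the entries of $\mathcal G$ at $n^{c/2}$ changes nothing w.o.p., so
(\ref{ll}) holds for every $H_t$. Let $f$ be real and smooth with compact
support. Let $f_y$ be its convolution with the Poisson kernel of width
$y=n^{-2\sigma}$. We have $|f-f_y|(x)\le Cy/(1+x^2)$, and
$d\,\im\Tr G(id)\le Cn^\sigma$ by monotonicity. Hence w.o.p.\ $\Tr f(H_t/d)$
differs by $o(1)$ from
\[
\Tr f_y(H_t/d)=\frac d\pi\int f(x)\im\Tr G(d(x+iy))\dd x .
\]

Let $\Phi=\exp(i\Tr f_y(H_t/d))$. In the integral,
$|G|_{jj}\le\tilde g_j:=Cy^{-1}|G(id)|_{jj}$. By (\ref{ll}) and (\ref{abs}),
$\max\tilde g_j\le n^{4\sigma}/\Gamma$ and $\sum\tilde g_j\le n^{4\sigma}/d$.
Cauchy's estimate for $\Tr G$, based on (\ref{disc}), and the chain rule give
\[
|\partial_{jk}^m\Phi|\le Cy^{-3}(\tilde g_j\tilde g_k)^{m/2},\qquad m\le3,
\]
also after a bounded change of the entry. Differentiate $\E\Phi$ in $t$, using
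(\ref{stein}) for $W$ and Gaussian integration by parts for $\mathcal G$. The
second derivatives cancel up to the differences of the variances, and
\[
\Big|\frac{{\rm d}}{{\rm d}t}\E\Phi\Big|\le n^{C\sigma}s
\Big(\frac{n^{-c}}{d^2}+\frac1{\Gamma d}+\frac1{\Gamma d^2}\Big).
\]
The integral over $[0,\tau]$ is $O(n^{C\sigma-c})=o(1)$. It therefore suffices
to prove the proposition for $H_\tau$.

\emph{Step 6: Dyson Brownian motion.} We use the following case of a theorem
of Landon, Sosoe and Yau \cite[Theorem 2.2]{LSY}. Let $\|V'\|\le n^C$, and let
$m'(z)=n^{-1}\Tr(V'-z)^{-1}$ satisfy $\im m'\asymp1$ for
$|{\rm Re}\,z|\le n^{-\sigma}$ and $n^{\sigma-1}\le\im z\le10$. Put
$t=n^{2\sigma-1}$, let $m(z)=m'(z+tm(z))$ be the Stieltjes transform of the
free convolution, and let $\varrho=\im m(i0)/\pi$. Then the correlation
functions of the eigenvalues of $n\varrho\,(V'+\sqrt{t/n}\,\mathcal G)$
converge vaguely to those of ${\rm Sine}_1$. These determine the limit law.

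Take $V'=(V+\sqrt{1-\tau}\,W)/(nd)$, so that
$V'+\sqrt{t/n}\,\mathcal G=H_\tau/(nd)$. The hypotheses hold w.o.p.\ by
(\ref{ll}). For $z$ near $0$, the point $\omega=z+tm(z)$ satisfies
$\im\omega\ge t\im m'(\omega)$. By the Cauchy--Schwarz inequality this gives
$|\omega-z|\le\sqrt t$. Since $\im m'(\omega)/\im\omega$ decreases with
$\im\omega$, it also gives $\im\omega\ge n^{\sigma-1}$. Then (\ref{ll}) shows
that $\varrho=1+o(1)$.
\end{proof}

\section{GOE Region}

We prove Theorem \ref{goe}. By partitioning $[N^\theta,2N^\theta]$, it suffices
to take an arbitrary sequence $E$ and a uniform $\mu$ in
$I=[E-\eps^2E,E+\eps^2E]$. On this interval $\Delta(\mu)\sim\Delta$. Put
\[
S=\{j:|w_j-w|\le\eps w\},\qquad T=S^c,\qquad n=|S|,\qquad d=2\Delta .
\]
By (\ref{wsp}), $nd\sim2\eps E$. In particular $N^{1/5}\le n\le N$. Consider
the Schur complement
\begin{equation}
M=J_{SS}-\mu-J_{ST}(J_{TT}-\mu)^{-1}J_{TS}=V+W,\qquad W=X_{SS}.
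\end{equation}
The pair $(\mu,V)$ is independent of $W$. As $\theta\le1/4$, the ratio
$w^2/(pN)$ is bounded. The off-diagonal variances of $W$ are therefore
$s(1+O(\eps))$, where
\begin{equation}\label{width}
s=\varsigma\Big(\frac{w^2}{pN}\Big)\asymp\frac{E^4}N,\qquad
\Gamma=\frac sd\asymp E^{5-2\lambda},\qquad
\frac\Gamma{nd}\asymp\frac{E^{4-2\lambda}}\eps .
\end{equation}
For $2<\lambda<5/2$ these meet the conditions of Proposition \ref{rp} with a
small $c$. It remains to compare $M$ with $J$ and to prove that $V$ is flat.
Local statistics have been recovered from a block in related ways in
\cite{BEYY,BCHHK}.

\begin{lemma}\label{comp}
If the eigenvalue process of $M/d$ converges in distribution, then $\Xi_\mu$
has the same limit.
\end{lemma}

\begin{proof}
First let $u$ be a unit vector with $\|(X-E)u\|\le3\eps^2E$. Use (\ref{block})
at the energy $E$, and put $\hat u=K^{-1}u$. As $\|K\|\le1\le\|\hat u\|$, we
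have $\|\cM\hat u\|\le C\eps^2\|\hat u\|$. Orthogonally to the planes indexed
by $S$, the inverse of $\cM$ has norm $O(1/\eps)$. On those planes we use the
second row of (\ref{plane}), where $b_j=1+O(\eps)$. This gives
$\hat u=\hat u_S+\hat U\hat u_S+O(\eps\|\hat u\|)$. Applying $K$ shows that
$u=\hat u+O(\eps\|\hat u\|)$. Consequently
\begin{equation}\label{half}
\|u_S\|^2=\tfrac12+O(\eps).
\end{equation}

Let $\eta=\eps^2E$ and $z=E+i\eta$. Let $\Pi'$ be the spectral projection of
$X+Z$ onto $\{|x-E|>2\eta\}$. Unit vectors in its kernel satisfy (\ref{half}).
Denote the eigenpairs of $J$ and $X+Z$ by $(\mu_a,u_a)$ and $(\mu_k',u_k')$.
Their resolvents at $z$ differ by a matrix of rank $O(\log^2N)$ and norm at
most $2/\eta$. Hence
\[
\sum_{a,k}\langle u_a,u_k'\rangle^2
\Big|\frac1{\mu_a-z}-\frac1{\mu_k'-z}\Big|^2\le\frac{C\log^2N}{\eta^2},
\]
and therefore $\sum_{|\mu_a-E|\le3\eta/2}\|\Pi'u_a\|^2\le C\log^2N$.

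Let $\Pi$ be the spectral projection of $J$ onto
$\{|x-\mu|\le\Delta\log N\}$. The average of $\|\Pi'\Pi\|_2^2$ over $\mu\in I$
is at most $C\Delta\log^3N/\eta=o(1)$. Let $P_S$ be the coordinate projection.
By (\ref{half}), with probability tending to one, $\Pi P_S\Pi=\frac12+o(1)$ on
the range of $\Pi$. Now
\[
M^{-1}=P_S(J-\mu)^{-1}P_S=P_S\Pi(J-\mu)^{-1}\Pi P_S+O\big(1/(\Delta\log N)\big).
\]
Let $x_k$ and $y_k$ be the $k$-th positive points of $\Xi_\mu$ and of the
spectrum of $M/d$, with the value $\infty$ if there is no such point.
Ostrowski's theorem and Weyl's inequality give
\[
1/y_k=(1+o(1))/x_k+O(1/\log N)
\]
uniformly in $k$. The same holds for the negative points.
\end{proof}

\begin{lemma}\label{flat}
For each $\mu\in I$, w.o.p.\ $V$ is flat down to $\eps^2\Gamma$ whenever it is
defined.
\end{lemma}

\begin{proof}
We first treat the centred matrix. Put $R=(X_{TT}-\mu)^{-1}$, $Y=X_{TS}$ and
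$\tilde V=-\mu-Y^\top RY$. The matrix $\cM_{TT}$ is the direct sum of the
blocks (\ref{plane}) with $j\notin S$ and of $-1$. So
$\|\cM_{TT}^{-1}\|\le C/\eps$, and (\ref{block}) gives
\[
R=\mu^{-1}K\{\cM_{TT}^{-1}+O(\eps^2)\}K,\qquad
RY=K\{-\hat U_Sb+O(\eps^2)\}K^{-1}.
\]
Here $\hat U_S$ consists of the columns indexed by $S$, and the last $K^{-1}$
acts on $S$, where it is bounded. Recall that $\sw^{1/2}K=\mu b$, and that
$b_l\le2\eps^5$ and $\|\hat U^\top e_l\|\le2\eps^4$ for $l\in L$. It follows
that
\begin{equation}\label{Rb}
\begin{gathered}
\|R\|\le\frac C{\eps E},\qquad\|RY\|\le C,\qquad\|\sw^{1/2}RY\|\le C\eps^2E,\\
\mu R_{ll}=-1+O(\eps^2)\quad(l\in L).
\end{gathered}
\end{equation}

Define $\bar v(u)=-\mu-\sum_{l\in T}\varsigma(uw_l/(pN))R_{ll}$. The columns
$y_j$ of $Y$ are independent of each other and of $R$. By (\ref{tal}),
$\tilde V_{jj}-\bar v(w_j)\prec1/\eps$. By (\ref{lin}) and (\ref{Rb}),
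$\bar v'=(1+O(\eps^2))/\mu$, and hence $\bar v(w)=O(\eps^2E)$. In view of
(\ref{wsp}), the points $\bar v(w_j)$ with $j\in S$ have spacings $(1+o(1))d$
and end points $\pm nd/2+o(nd)$. For $|x|\le nd/4$ and $\eta\ge1$, comparison
with integrals gives
\begin{equation}\label{riem}
d\sum_{j\in S}\im\frac1{\bar v(w_j)-\zeta}=\phi(\zeta)+o(1),\qquad
d\sum_{j\in S}\frac1{|\bar v(w_j)-\zeta|}\le C\log N .
\end{equation}

Let $G=(\tilde V-\zeta)^{-1}$. The off-diagonal part of column $j$ of
$\tilde V$ is $h_j=-(RY')^\top y_j$, where $Y'$ is $Y$ without column $j$.
Condition on everything except $y_j$. By (\ref{Rb}), the covariance of $h_j$
has norm at most $(w_j/pN)\|\sw^{1/2}RY'\|^2\le C\eps^4s$. Thus (\ref{tal})
and interlacing give
\[
|h_j^\top G^{(j)}h_j|\le h_j^\top|G^{(j)}|h_j\prec\eps^4s\Tr|G|+1/\eta .
\]
By Schur's formula, uniformly for $\eta\ge1$,
\begin{equation}\label{sch}
1/G_{jj}-\{\bar v(w_j)-\zeta\}\prec\eps^{-1}+\eps^4s\Tr|G| .
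\end{equation}
Let $\eta\ge\eps^2\Gamma$, and suppose that $\Tr|G|\le C\log N/d$. The right
side of (\ref{sch}) is then $\prec\eps^2\eta$, so (\ref{riem}) proves flatness
at $\zeta$. The supposition is trivial for $\eta\ge nd$. At a smaller height
$\eta$ it follows from flatness at heights at least $2\eta$, by (\ref{abs})
and $|G(x+i\eta)|\le2|G(x+2i\eta)|$. By induction, $\tilde V$ is flat down to
$\eps^2\Gamma$.

Finally we restore the mean. Let $V_t$ be the Schur complement onto $S$ of
$X-W+tZ-\mu$, for $0\le t\le1$, so that $V_0=\tilde V$. Its derivative in $t$
is $\Psi_t^\top Z\Psi_t$, where $\Psi_t$ has the blocks $1$ and
$-(1+tRZ_{TT})^{-1}R(Y+tZ_{TS})$. By (\ref{Rb}) this is bounded. Adding $F$
then changes $V_1$ into $V$, and the difference has rank $O(\log^2N)$. Neither
change affects flatness at heights $\eta\ge\eps^2\Gamma$, since $\eps^2\Gamma$
is a positive power of $N$ and $d\le1$.
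\end{proof}

Outside a set of $\mu$ of measure $2/N$, the spectrum of $J_{TT}$ is at
distance at least $N^{-2}$ from $\mu$, and then $\|V\|\le N^5$. We condition on
$(\mu,V)$ and apply Proposition \ref{rp}, using (\ref{width}) and Lemma
\ref{flat}. Lemma \ref{comp} completes the proof of Theorem \ref{goe}.

\section{Rigid Region}

From now on $\lambda>5/2$ and $\mu=E$. In this section we eliminate the light
nodes and prove Theorem \ref{poi}(ii). The small parameter is
\begin{equation}
\gamma=\frac1{\mu N}\sum_lw_l\min(w_l,w),\qquad
c\mu^{5-2\lambda}\le\gamma\le C(\mu^{5-2\lambda}+\mu^{-1})\log N .
\end{equation}
It is bounded by a negative power of $N$.

Put $B=J_{LH}$. Since $0\le\E J_{jl}\le x_{jl}$, we have
$\|\E J_{LL}\|\le C\gamma\mu$ and $\|\E B\,\sw^{-1/2}\|\le C\gamma\eps^{-5}$.
So the bounds of Lemma \ref{star} on $X_{LL}$ and $U$ hold also for $J_{LL}$
and $B\sw^{-1/2}$, with $2\eps^4$ in place of $\eps^4$. We condition on such a
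$J_{LL}$. The matrix $Q=(\mu-J_{LL})^{-1}=\mu^{-1}(1+O(\eps^4))$ has
nonnegative entries.

For $|x|\le\Delta\log N$, the number of eigenvalues of $J$ above $\mu+x$ equals
the number of positive eigenvalues of
\[
M(x)=J_{HH}-\mu-x+B^\top(\mu+x-J_{LL})^{-1}B .
\]
Put $M=M(0)$ and $\Theta=1+\sw/w$. Differentiation in $x$ shows that
\begin{equation}\label{pencil}
-C\eps^4|x|\Theta\le M(x)-(M-x\Theta)\le C\eps^4|x|\Theta .
\end{equation}
Write $M=\diag(v_j)+A$ with $A=J_{HH}+A'$, where $A'$ is the off-diagonal part
of $B^\top QB$. The entries of $A'$ are nonnegative.

The conditional mean of $v_j$ is $\bar v(w_j)$, where now
\[
\bar v(u)=-\mu+\sum_{l\in L}Q_{ll}\,\varsigma\Big(\frac{uw_l}{pN}\Big)
+f(u)^\top Qf(u),\qquad f_l(u)=1-e^{-uw_l/(pN)} .
\]
For $u\le2w$, the derivative of the last term is $O(w\gamma/N)$. This is
$O(\gamma/\mu)$ because $\theta<1/3$. By (\ref{lin}),
$\bar v'=(1+O(\eps^4))/\mu$ on $[0,2w]$. Thus $\bar v$ vanishes at a point
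$u_0=w(1+O(\eps^4))$, which depends only on $J_{LL}$. Let $D_j$ be the number
of light neighbours of $j$. Applying (\ref{tal}) to $Q-1/\mu$, we obtain
\begin{equation}\label{pot}
v_j-\bar v(w_j)-(D_j-\E D_j)/\mu\prec\eps^4\qquad(w_j\le2w).
\end{equation}
Here $(D_j-\E D_j)/\mu\prec1$. For $w_j>2w$ we have
$v_j=-\mu+(1+O(\eps^4))w_j/\mu$. Therefore, w.o.p.\ and uniformly in $j\in H$,
\begin{equation}\label{vq}
v_j=\frac{w_j-u_0}\mu+o(q_j),\qquad
q_j:=\max(\eps^{-1},\Delta)+\frac{|w_j-u_0|}\mu .
\end{equation}

Let $\sq=\diag(q_j)$. These weights satisfy
\begin{equation}\label{qs}
\frac{w_j}{q_j}\le C\eps w,\qquad
\frac1N\sum_{j\in H}\frac{w_*w_j}{q_j}\le
\frac1N\sum_{j\in H}\frac{w_j^2}{q_j}\le C\gamma\log N .
\end{equation}
Indeed, if $w_j\notin[w/2,2w]$ then $q_j\ge c\max(w_j,w)/\mu$, and these terms
contribute $O(\gamma)$. The other points $w_j/\mu$ have spacings of order
$\Delta$, so they contribute $O(w^2\log N/(N\Delta))=O(\gamma\log N)$.

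\begin{lemma}\label{off}
$\|\sq^{-1/2}J_{HH}\sq^{-1/2}\|\prec\eps$ and
$\|\sq^{-1/2}A'\sq^{-1/2}\|\prec\eps^5$.
\end{lemma}

\begin{proof}
By (\ref{qs}), the mean of the first matrix has norm $O(\gamma\log N)$, and the
variances in each row sum to $O(\eps^{-9}\gamma\log N)$. Its entries are at
most $\eps$. Now apply (\ref{bern}).

For the second matrix, write $\tilde B=B\sq^{-1/2}=\bar B+Y$, where $\bar B$ is
the mean. By decoupling it suffices to bound
\[
\tilde B_1^\top Q\tilde B_2=\bar B_1^\top Q\bar B_2+Y_1^\top Q\bar B_2
+\tilde B_1^\top QY_2,
\]
where the subscripts select disjoint sets of columns. The first term is
$O(\gamma^2\log N)$ by (\ref{qs}). Up to transposition, each of the others is
\[
\sum_{l,k}Y_{lk}(\Psi^\top e_l)e_k^\top,
\]
where $\Psi=Q\bar B_2$ or $Q\tilde B_1$ is independent of the variables
$Y_{lk}$ in the sum. The bounds on $B\sw^{-1/2}$, on its mean and on $Q$ give
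\[
\|\Psi\|^2\le C\eps,\qquad\|\Psi^\top e_l\|\le C\eps^{9/2},\qquad
\|\Psi\|_2^2\le\frac Cw\sum_{j\in H}\frac{w_j}{q_j}.
\]
Moreover $|Y_{lk}|\le\eps^{1/2}$ and $\E Y_{lk}^2\le Cw_*w_k/(Nq_k)$. So each
summand has norm $O(\eps^5)$. The two variance terms in (\ref{bern}) are
bounded by the square roots of $\|\Psi\|^2\max_l\sum_k\E Y_{lk}^2$ and
$\|\Psi\|_2^2\max_{l,k}\E Y_{lk}^2$. Both of these are $O(\gamma\log N)$ by
(\ref{qs}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{poi}(ii)]
Here $\Delta\asymp\mu^{2\lambda-1}/N\ge1/\eps$. Let $|x|\le C\Delta$. Then
$x(\Theta_j-2)=o(q_j)$ uniformly in $j$. By (\ref{pencil}), (\ref{vq}) and
Lemma \ref{off}, $M(x)$ lies between two diagonal matrices with entries
\[
(w_j-u_0)/\mu-2x\pm o(q_j).
\]
Both entries have the sign of $(w_j-u_0)/\mu-2x$, unless this number is
$o(\Delta)$. Counting positive eigenvalues, we see that the eigenvalues of $J$
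within $O(\Delta)$ of $\mu$ are $\mu+(w_j-u_0)/(2\mu)+o(\Delta)$. By
(\ref{wsp}) their spacings are $(1+o(1))\Delta$.
\end{proof}

\section{Poisson Region}

We prove Theorem \ref{poi}(i), keeping the notation of \S6. In this range both
$\Delta$ and $1/(\mu\Delta)$ are negative powers of $N$. Put $d=2\Delta$ and
\[
S=\{j:|w_j-u_0|\le\mu/\eps\},\qquad T=H\setminus S .
\]
Then $d|S|\sim2/\eps$ and $|S|w^2/N\le C\gamma/\eps$. On $S$ we have
$q_j\le2/\eps$. On $T$ we have $|v_j|\ge q_j/3$ by (\ref{vq}).

\emph{Step 1: reduction to the resonant hubs.} Let $|x|\le1$. Since
$\Theta\le C\eps\sq$, Lemma \ref{off} shows that
$\sq^{-1/2}(M-x\Theta)_{TT}\sq^{-1/2}$ has a bounded inverse. Its inertia is
therefore constant. By the same lemma, the Schur complement of $M-x\Theta$ onto
$S$ has $x$-derivative
\[
-\Theta_{SS}-A_{ST}(M-x\Theta)_{TT}^{-1}\,\Theta\,(M-x\Theta)_{TT}^{-1}A_{TS}
=-2+o(1).
\]
Together with (\ref{pencil}), this shows that the eigenvalues of $J-\mu$ of
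order $\Delta$ are $1/2+o(1)$ times those of
\[
M_0=M_{SS}-A_{ST}M_{TT}^{-1}A_{TS}=\diag(v_j)+J_{SS}+A'' .
\]
It suffices to prove Poisson convergence for the eigenvalue process $\xi$ of
$M_0/d$.

By the Neumann series, the absolute values of the entries of $A''$ are bounded
by the entries of
\[
P=A'_{SS}+A_{ST}\sum_{m\ge0}(3\sq^{-1}A_{TT})^m\,3\sq^{-1}A_{TS}.
\]
Lemma \ref{off} gives $\|P\|\prec\eps$. Two more properties hold with
probability tending to one. First, the graph on $S$ has edge probabilities
$O(\gamma/(\eps|S|))$. Counting trees, we find that its components have fewer
than $k_0$ nodes, for some constant $k_0$. Second,
\begin{equation}\label{ave}
\|(J_{SS}+P)\one\|\le\eps^3|S|^{1/2},
\end{equation}
where $\one$ is the vector of ones on $S$. To see this, note that $k\in H$ has
on average at most $m_k=C|S|ww_k/N$ neighbours in $S$. By (\ref{qs}),
\[
\E\|\sq^{-1/2}J_{HS}\one\|^2\le\sum_{k\in H}\frac{m_k+m_k^2}{q_k}
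\le C\eps^{-10}\gamma|S|\log N .
\]
Markov's inequality and Lemma \ref{off} then give
$\|\sq^{-1/2}A_{HS}\one\|\le\eps^4|S|^{1/2}$, which implies (\ref{ave}).

\emph{Step 2: the leaves act as a random potential.} Delete every edge joining
$S$ to a light node of degree one. Let $\cF$ be the $\sigma$-field of the
remaining graph, and let $\mathcal I$ be the set of its isolated light nodes.
A leaf at $j$ adds $1/\mu$ to $v_j$ and changes no other entry of $M$. Hence
$M_0$ is an $\cF$-measurable matrix plus $\diag(\nu_j/\mu)$, where $\nu_j$
counts the deleted edges at $j$. The matrices $J_{SS}$, $A''$ and $P$ are
$\cF$-measurable.

Given $\cF$, each $l\in\mathcal I$ independently either stays isolated or
attaches to one $j\in S$, the latter with probability
\[
\pi_{lj}=\frac{e^{x_{jl}}-1}{1+\sum_{k\in S}(e^{x_{kl}}-1)} .
\]
With probability tending to one, $|\mathcal I|\ge cN$, by Chebyshev's
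inequality for the isolated nodes with $l\ge N/2$. Also $w_l\le\log^2N$ on
$\mathcal I$, since $l$ is isolated in $J_{LL}$ with probability at most
$e^{-w_l/2}$. Then $\pi_{lj}\sim x_{jl}$ and
$\Lambda_j=\sum_l\pi_{lj}\asymp w$.

By Barbour's theorem on sums of independent multinomial vectors \cite{BAR},
the total variation distance between $(\nu_j)$ and independent Poisson
variables of means $\Lambda_j$ is at most
\[
\Big\{\frac12+\log^+\Big(2\sum_j\Lambda_j\Big)\Big\}
\sum_{l,j}\frac{\pi_{lj}^2}{\Lambda_j}\le C|S|\frac wN\log^3N=o(1).
\]
We replace $\nu_j$ by these Poisson variables, and add to each an independent
uniform variable on $[-1/2,1/2]$. The addition moves the eigenvalues by at most
$1/\mu=o(d)$. Given $\cF$, the diagonal entries $z_j$ of $M_0$ are now
independent. By the local limit theorem their densities satisfy
$\rho_j=\varphi_j+O(1/\mu)$ uniformly, where $\varphi_j$ is a Gaussian density
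of variance $\Lambda_j/w\asymp1$. In particular $\rho_j\le C$. Distinguishing
whether the centre of $\varphi_j$ exceeds $\log N$ in modulus, we get
\begin{equation}\label{den}
\rho_j(x)=(1+o(1))\varphi_j(0)+O(1/\mu),\qquad|x|\le\sqrt\eps .
\end{equation}

We claim that, in probability,
\begin{equation}\label{int}
d\sum_{j\in S}\varphi_j(0)\to1 .
\end{equation}
We count the $j\in S$ with $z_j\in[0,\sqrt\eps]$ in two ways. Given $\cF$,
Chebyshev's inequality and (\ref{den}) show that the count is
$\sqrt\eps\{(1+o(1))\sum_j\varphi_j(0)+o(1/d)\}$. On the other hand, by
(\ref{pot}) and $\|P\|\prec\eps$, with probability tending to one
\[
z_j=\bar v(w_j)+(D_j-\E D_j)/\mu+O(\eps^{3/4})\qquad(j\in S).
\]
Given $J_{LL}$, the variables $(D_j-\E D_j)/\mu$ are independent. By
(\ref{lin}) and the Berry--Esseen theorem, their distribution functions are
within $O(\eps^4)$ of the standard normal one. The points $\bar v(w_j)$ have
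spacings $(1+o(1))d$ and cover $[-1/(2\eps),1/(2\eps)]$. By Chebyshev's
inequality the count is also $(1+o(1))\sqrt\eps/d$. This proves (\ref{int}).

From now on we condition on a realisation of $\cF$ with all the above
properties.

\emph{Step 3: localisation.} We use Anderson's path expansion \cite{AND,AW}.
Let $h_j$ be column $j$ of $M_0$ without its diagonal entry, so that
$\|h_j\|\le C$. Put
\[
Z_j(\zeta)=\|(M_0^{(j)}-\zeta)^{-1}h_j\| .
\]
Let $\zeta=x+iN^{-5}$ and $G=(M_0-\zeta)^{-1}$. Iterating the identity
$Ge_k=G_{kk}(e_k-G^{(k)}h_k)$ in successive minors gives
\[
Z_j(\zeta)\le\sum_{m\ge1}\ \sum_{j=j_0,j_1,\dots,j_m}\ \prod_{r=1}^m
|(M_0)_{j_{r-1}j_r}|\,\big|G^{(j_0,\dots,j_{r-1})}_{j_rj_r}\big|,
\]
where the paths are self-avoiding. The $r$-th resolvent factor is
$|z_{j_r}-\omega|^{-1}$ with $\im\omega\ge N^{-5}$. Neither $\omega$ nor the
later factors depend on $z_{j_1},\dots,z_{j_r}$. We integrate over
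$z_{j_1},z_{j_2},\dots$ in this order. Each integration gives at most
$\ell=C\log N$.

Bound each matrix element by that of $J_{SS}+P$. A self-avoiding path makes
fewer than $k_0$ consecutive steps with $J_{SS}$. The matrix
$\mathcal B=\sum_{r<k_0}(\ell J_{SS})^r$ has norm $O(\log^{k_0}N)$, so by
(\ref{ave})
\[
\sum_j\E Z_j(\zeta)\le\ell\,\one^\top(J_{SS}+P)\,\mathcal B
\sum_{m\ge0}(\ell P\mathcal B)^m\one\le\eps^{5/2}|S| .
\]
We have $Z_j(x)\le2Z_j(\zeta)$ unless $x$ is within $N^{-5}$ of the spectrum of
$M_0^{(j)}$. Since $d|S|\le3/\eps$, Markov's inequality gives
\begin{equation}\label{loc}
d\sum_j\int_{-C}^C\Prob\{Z_j(yd)>\eps\}\dd y\to0\qquad\text{for every fixed }C .
\end{equation}

\emph{Step 4: the Poisson identity.} Let
$z_j^*(x)=x+h_j^\top(M_0^{(j)}-x)^{-1}h_j$, which does not depend on $z_j$.
Since $G_{jj}(x)=1/(z_j-z_j^*(x))$, the spectral measure of $M_0$ at $e_j$ has
an atom of mass $1/(z_j^*)'(x)$ at each solution of $z_j^*(x)=z_j$. We change
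variables from $z_j$ to $x$ (spectral averaging, see \cite{AW}) and sum over
$j$. For Lipschitz $f\ge0$ with compact support and $0\le t\le1$, this gives
\begin{equation}\label{mecke}
\E\big[\xi(f)e^{-t\xi(f)}\big]=d\sum_j\int f(y)\,
\E\big[\rho_j(z_j^*(yd))\,e^{-t\xi_{j,y}(f)}\big]\dd y .
\end{equation}
Here $\xi_{j,y}$ is $\xi$ with $z_j$ set equal to $z_j^*(yd)$.

By (\ref{loc}) we may restrict each expectation to the event $Z_j(yd)\le\eps$.
On this event $|z_j^*(yd)|\le C\eps$, so (\ref{den}) applies. The case $t=0$
and (\ref{int}) show that $\E\xi(f)\to\int f$. By interlacing, the eigenvalue
process $\xi^{(j)}$ of $M_0^{(j)}/d$ also has bounded mean on compact sets.

With $x=yd$ and $u=(M_0^{(j)}-x)^{-1}h_j$ we have
\[
M_0-x=\begin{pmatrix}1&u^\top\\0&1\end{pmatrix}
\begin{pmatrix}z_j-z_j^*(x)&0\\0&M_0^{(j)}-x\end{pmatrix}
\begin{pmatrix}1&0\\u&1\end{pmatrix}.
\]
On our event $\|u\|\le\eps$. By Ostrowski's theorem, the eigenvalues of
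$M_0-x$ are those of the middle factor multiplied by $1+O(\eps)$. Also
$|z_j-z_j^*(x)|\le Cd$ has probability $O(d)$. Hence, on this event,
\[
\xi_{j,y}(f)=f(y)+\xi^{(j)}(f)+o(1),\qquad\xi(f)=\xi^{(j)}(f)+o(1),
\]
with errors that tend to zero in mean, uniformly in $j$ and in $y$ in the
support of $f$.

Insert this into (\ref{mecke}), remove the restriction by (\ref{loc}), and use
(\ref{int}). The function $\mathcal L(t)=\E e^{-t\xi(f)}$ then satisfies
\[
\mathcal L'(t)=-\mathcal L(t)\int f(y)e^{-tf(y)}\dd y+o(1),\qquad\mathcal L(0)=1,
\]
uniformly in $t$. Therefore $\mathcal L(1)\to\exp\{-\int(1-e^{-f})\}$. This is
the Laplace functional of the Poisson process, and Theorem \ref{poi}(i) is
proved.

\section{Spacing Distribution}

We prove Corollary \ref{spa}. Choose $\mu$ independently of $J$, with density
$N\rho/\mathcal N$ on $[N^\theta,2N^\theta]$, where $\mathcal N$ is the
normalising constant. Let $\mathcal Q_N$ be the conditional law of $\Xi_\mu$
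given $J$. Shifting $\mu$ by a fixed multiple of $\Delta(\mu)$ changes its law
by $o(1)$ in total variation, and changes $\Delta(\mu)$ by a factor $1+o(1)$.
So every distributional limit of $\mathcal Q_N$ is almost surely translation
invariant.

By Theorems \ref{goe} and \ref{poi}, $\E\mathcal Q_N$ converges to a law
$\mathcal Q$. It is that of ${\rm Sine}_1$, of the Poisson process, or of the
uniformly shifted integer lattice. In particular the random measures
$\mathcal Q_N$ are tight. All three laws are ergodic. For ${\rm Sine}_1$ this
follows from the factorisation of its correlation functions at large
separation \cite{MEH}. An ergodic law is not a nontrivial mixture of invariant
laws, so $\mathcal Q_N\to\mathcal Q$ in probability.

Let $\chi$ be continuous with compact support in $(0,\infty)$, and let $g$ be
the length of the gap containing the origin. Put
$t_a=(\mu_{a+1}-\mu_a)/\Delta(\mu_a)$. A gap inside the window with bounded
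$t_a$ contains $\mu$ with probability $(1+o(1))t_a/\mathcal N$. Hence
\[
\frac1{\mathcal N}\sum_{\mu_a\in[N^\theta,2N^\theta]}\chi(t_a)
=\int\frac{\chi(g)}g\dd\mathcal Q_N+o(1)\to\int\frac{\chi(g)}g\dd\mathcal Q
\]
in probability. As $\mathcal Q$ has unit intensity, the limit is the mean of
$\chi$ under its spacing law. By (\ref{count}) the sum has $(1+o(1))\mathcal N$
terms. No mass escapes to $0$ or $\infty$, because the limit is a probability
measure on $(0,\infty)$. This proves the corollary.

\section{Discussion}

The tail formula of \cite{RAKK,NR} depends smoothly on $\lambda$, and it gives
the correct mean spacing in all three regions treated here. The local
statistics nevertheless change abruptly. For each fixed $\theta\in[1/5,1/4)$,
they pass from GOE to Poisson as $\lambda$ crosses $5/2$, whatever the mean
degree is. Below the threshold, the level repulsion comes from edges between
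hubs of nearly equal weight. Above it, the numbers of leaves supply the
independent potential which produces Poisson statistics.

Several cases remain open. We have not treated $\lambda=5/2$ or bounded $\mu$,
and Theorem \ref{goe} uses an energy average to control the low rank part of
$\E J$. For $\lambda>5/2$ and $\theta\le1/(2\lambda)$, one leaf moves an
eigenvalue by at least the order of the mean spacing, so \S7 would need a finer
source of randomness. For $\lambda<5/2$ and $\theta>1/4$, the resonant hubs
form a clique and the edges between them are no longer random. They then
interact through the clique and through common neighbours, and the resulting
statistics are not determined by our arguments.

\end{document}
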